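# The optimal approximation factor for bounding contributions over unbounded domains under user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram over an unbounded domain can be released under user-level differential privacy by keeping at most $C$ samples per user, adding Laplace noise, and suppressing small counts. Liu, Suresh, Zhu, Kairouz and Gruteser showed how to choose $C\le C_m$ privately so that the $\ell_1$ error is within a factor $O(\log(C_m/\delta))$ of the best bound in hindsight, plus $O(C_m\log C_m)$. We show that, for fixed privacy budgets and $C_m\le1/\delta$, the optimal factor is
$$\Theta\left(\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\right).$$
The lower bound holds for every private selection rule whose budget is less than $3/8$ of the release budget. The matching algorithm works with any fixed positive budget, and its additive term does not depend on $C_m$. We also determine the optimal order when no additive term is allowed. Finally, moving half of the selection budget to the release gives a factor $1+o(1)$ against the same benchmark, at the same total privacy cost.

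## 1 Introduction

User-level differential privacy (DP) hides everything that one person contributes to a dataset. Because contributions vary in size, a private histogram usually begins by cutting every user down to at most $C$ samples. A small $C$ discards data, while a large $C$ requires more noise.

When the set of items is not known in advance, the mechanism must also suppress items whose noisy counts fall below a threshold. This threshold exceeds the noise scale by a factor of about $\log(C/\delta)$. Liu et al. (2023) proposed a private rule for choosing $C$ in this setting. If no user has more than $C_m$ samples, their rule uses an extra budget $\varepsilon'$ and has error at most
$$12\log\frac{C_m}{2\delta}\cdot\mathrm{OPT}+\frac{6C_m\log C_m}{\varepsilon'},\tag{1}$$
where $\mathrm{OPT}$ is the error of the best bound for the given dataset. Over bounded domains they obtain a factor of two. This contrast raises a question.

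> *How closely can a privately chosen contribution bound approach the best one when the domain is unbounded?*

We answer it up to constant factors when the selection budget is a small fixed fraction of the release budget $\varepsilon$. Let $\rho=\sqrt{\log(1/\delta)/\log\log(1/\delta)}$. We first construct two datasets, on three items, that force a factor $\Omega(\rho)$ whenever $\varepsilon'<3\varepsilon/8$, even if the additive term of (1) is allowed. We then give a pure DP rule with error $O(\rho\,\mathrm{OPT}+C^*\log C^*)$, where $C^*$ is the best bound. With no additive term, the optimal factor is $\Theta(\rho+\log C_m)$. Finally, we show that the obstruction disappears if part of $\varepsilon'$ is spent on lowering the suppression threshold.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 contains the lower bounds and Section 5 the matching algorithm. Section 6 treats the reallocated budget, and Section 7 concludes. Longer proofs are in the appendix.

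## 2 Related work

Amin et al. (2019) analyzed the bias and variance of contribution bounding and identified a quantile as a good bound for scalar sums. Huang et al. (2021) treated vector means. Dong and Yi (2023) and Durfee (2023) find a scale or a quantile by running the sparse vector technique over a geometric grid, a device that we borrow. Joseph and Kulesza (2026) use it to choose clipping bounds for vector sums. They take the domain to be public and leave the interaction between clipping and domain selection to future work.

Noisy thresholding goes back to Korolova et al. (2009). Later work studies how many items, or how much of their mass, can be released privately (Gopi et al., 2020; Dick et al., 2026; Harrison and Manurangsi, 2026). That line of work concerns the release mechanism. We fix the mechanism and ask how well its parameter can be chosen.

The closest work is Liu et al. (2023), from which we take the mechanism, the benchmark, and the idea of applying the exponential mechanism to a proxy for the error. We know of no later improvement of (1) and no earlier lower bound on its factor. Our lower bounds use the standard group privacy argument, and the new ingredient is the choice of datasets.

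## 3 Problem formulation

User $i\in[n]$ has a finitely supported histogram $N_i=(N_{ij})_j$ of nonnegative integers, of size $m_i=\|N_i\|_1\ge0$. The target is $\bar N=\sum_iN_i$. Sums over $j$ run over items with $\bar N_j\ge1$.

**Definition 3.1.** A *selector* is a randomized map from datasets to $[C_m]=\{1,\dots,C_m\}$. It is $(\varepsilon',\delta')$-DP if its output $\hat C$ satisfies $\Pr_D[\hat C\in E]\le e^{\varepsilon'}\Pr_{D'}[\hat C\in E]+\delta'$ for all $E$, whenever $D$ and $D'$ differ in one user's histogram.

Inserting a user means replacing an empty histogram. If $D$ and $D'$ differ in $k$ users, iterating the definition gives
$$\Pr\nolimits_{D'}[\hat C\in E]\ge e^{-k\varepsilon'}\Pr\nolimits_D[\hat C\in E]-k\delta'.\tag{2}$$

**Algorithm 1: Release with bound $C$** (Liu et al., 2023)

1. Set $\lambda_C=C/\varepsilon$, $\tau_C=\varepsilon+\log(C/2\delta)$ and $t_C=\lambda_C\tau_C$.
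2. Each user keeps $\min(m_i,C)$ samples, chosen uniformly without replacement. Let $h_j$ be the total kept count of item $j$.
3. Let $y_j=h_j+Z_j$, with independent $Z_j\sim\mathrm{Lap}(\lambda_C)$.
4. Return $\hat N_j=y_j\mathbf 1\{y_j>t_C\}$.

Write $L_j(C)=\mathbb E|\hat N_j-\bar N_j|$ and $L(C)=\sum_jL_j(C)$. Let $C^*$ minimize $L$ over $[C_m]$, and put $\mathrm{OPT}=L(C^*)$. Selecting a bound and then releasing has expected error $\mathbb EL(\hat C)$.

**Conventions.** The budgets $\varepsilon,\varepsilon'>0$ are fixed, $\delta$ is sufficiently small, and $C_m\le1/\delta$. We put
$$\Lambda=\log(1/\delta),\qquad \ell=\log\Lambda,\qquad \rho=\sqrt{\Lambda/\ell},\qquad\theta=\varepsilon'/\varepsilon.$$
Then $\Lambda/2\le\tau_C\le3\Lambda$. Constants in $\lesssim$, $\asymp$, $O$ and $\Omega$ depend only on $\varepsilon$ and $\varepsilon'$. All $o(\cdot)$ terms refer to $\delta\to0$, uniformly over datasets and bounds. We drop the argument $C$ when it is clear.

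Let $q_i=C/\max(m_i,C)$. Item $j$ has mean kept count $\mu_j=\sum_iN_{ij}q_i$, bias $b_j=\bar N_j-\mu_j$, and suppression probability $p_j=\Pr[y_j\le t]$. Define
$$B(C)=\sum_jb_j=\sum_i(m_i-C)_+,\qquad W(C)=\sum_j\big[\min(\mu_j,\lambda)+\min(\mu_j,t)\,p_j\big].$$
The following lemma is proved in Appendix A.

**Lemma 3.2.** For every dataset and every $C\in[C_m]$:

(a) $\max\{\bar N_jp_j,\ b_j/(2e),\ \min(\bar N_j,\lambda)/(2e)\}\le L_j\le(1+o(1))\bar N_j$.

(b) $L_j\le\mathbb E|\bar N_j-y_j|+tp_j\le b_j+\lambda+tp_j$.

(c) $L\asymp B+W$.

**Remark on the release.** Algorithm 1 is $(\varepsilon,\delta)$-DP under insertion or deletion of a user, provided that items with $h_j=0$ are also dropped. Dropping them changes $L_j$ by at most $\mathbb E[Z_j\mathbf 1\{Z_j>t\}]=O(\delta\Lambda)$, while $L_j\gtrsim1$ by (a). Our results therefore hold with or without this step.

## 4 Lower bounds for choosing the contribution bound

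Call item $j$ *safe* at $C$ if $h_j\ge t+\ell\lambda-1$ with probability one. A safe item has $p_j\lesssim1/\Lambda$, so $L_j\lesssim b_j+C$ by Lemma 3.2(b). An item with $\bar N_j\le t$ has $L_j\ge\bar N_j/2$. Thus about $\ell/\varepsilon$ users can change an item's error by a factor of order $\Lambda$. We call a user with one sample a *singleton*.

### 4.1 An example with two items

**Proposition 4.1.** Let $\varepsilon'<\varepsilon$ and $C_m\ge2$. Every $(\varepsilon',1/\Lambda)$-DP selector has $\mathbb EL(\hat C)\gtrsim\Lambda^{(1-\theta)/2}\,\mathrm{OPT}$ on some dataset in which each user has at most two samples.

*Proof.* Let $r=\lceil\Lambda^{(1+\theta)/2}\rceil$ and $k=\lceil\ell/\varepsilon\rceil$. The dataset $D_0$ has $\lfloor t_2\rfloor$ singletons of item 1, $\lceil2t_2\rceil$ singletons of item 2, and $r$ users with two copies of item 2. To obtain $D_1$, insert $k$ users with two copies of item 1.

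On $D_0$, both items are safe at $C=1$, so $\mathrm{OPT}\lesssim r$. Item 1 gives $L(C)\gtrsim\Lambda$ for all $C\ge2$. On $D_1$, both items are safe at $C=2$, so $\mathrm{OPT}\lesssim1$, whereas $L(1)\gtrsim r$.

If $\Pr_{D_0}[\hat C\ge2]\ge1/2$, the ratio on $D_0$ is $\Omega(\Lambda/r)$. Otherwise (2) gives $\Pr_{D_1}[\hat C=1]\gtrsim\Lambda^{-\theta}$, and the ratio on $D_1$ is $\Omega(r\Lambda^{-\theta})$. ∎

A constant factor therefore requires at least as much budget for choosing $C$ as for releasing the histogram.

### 4.2 The optimal lower bound

The exponent in Proposition 4.1 is below $1/2$ for every positive budget. To reach $\rho$, we use the randomness of clipping. Lowering $C$ never decreases the ratio of an item's mean count to its threshold. It can, however, make the count fluctuate, so that an item that is safe at $m$ is suppressed much more often at $m-1$.

**Theorem 4.2.** Let $\varepsilon'<3\varepsilon/8$. There is a constant $c>0$ such that, for all small $\delta$, there are an integer $m\asymp\rho$ and two datasets with the following properties. They have three items and $O(\Lambda^{3/2})$ users, each with at most $m$ samples. If $C_m\ge m$, every $(\varepsilon',1/\Lambda)$-DP selector satisfies, on one of the two,
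$$\mathbb EL(\hat C)\ge c\rho\,\mathrm{OPT}+m\sqrt\Lambda.$$

The proof is in Appendix B. At $C_m=m$, the additive term of (1) is $o(m\sqrt\Lambda)$. Hence every guarantee of that form, valid for all $C_m\le1/\delta$, has factor $\Omega(\rho)$.

**Remark on the parameters.** The theorem covers the budgets $\varepsilon=1$, $\varepsilon'=0.1$ used in the experiments of Liu et al. Singletons of the third item can be added freely, so one may also take $n\asymp1/\delta$. For selectors that are private only under insertion and deletion, the same proof applies when $\varepsilon'<3\varepsilon/16$.

## 5 Choosing the bound privately with the optimal factor

### 5.1 Comparing two bounds

The fluctuations used above are controlled by the sum of the users' discarded fractions,
$$Q(C)=\sum_i(1-q_i),$$
which has sensitivity one.

**Lemma 5.1.** There is a constant $K=K(\varepsilon)>0$ such that, for all $C\le C'$ in $[C_m]$:

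(a) $C\,Q(C)\le B(C)\le B(C')+C'Q(C)$.

(b) $W(C)\lesssim\Lambda W(C')$.

(c) $W(C)\lesssim\exp\big(K\min\{Q(C)/C,\ Q(C)^2/\Lambda\}\big)\,W(C')$.

(d) If $C'\le(1+1/\Lambda)C$, then $L(C')\lesssim L(C)$.

By (c), lowering the bound increases $W$ by at most a small power of $\Lambda$ until $Q$ reaches order $\sqrt{\Lambda\ell}=\Lambda/\rho$. From then on, by (a), the bias is $\Omega(t/\rho)$, so an extra error of $O(t)$ costs only a factor $O(\rho)$.

### 5.2 The selector

Let $\mathcal C$ be the grid obtained from $1$ by iterating $c\mapsto\min(C_m,\lceil(1+1/\Lambda)c\rceil)$. It has at most $2\Lambda^2$ points, and consecutive points have ratio at most two. Every $C\in[C_m]$ has a grid point in $[C,(1+1/\Lambda)C]$.

Define $\widetilde W$ like $W$, with $p_j$ replaced by $\psi(p_j)$, where
$$\psi(p)=\frac{\log(1+\Lambda^{1/4}p)}{\log(1+\Lambda^{1/4})}.$$
Since $p\le\psi(p)\le\Lambda^{1/4}p$ on $[0,1]$, we have $W\le\widetilde W\le\Lambda^{1/4}W$. This smoothing reduces the sensitivity by a factor of order $\ell$, which pays for the size of the grid. We use the statistics
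$$T(C)=\log\Big(1+\frac{W(C)}C\Big)+\frac{W(C)}{C\Lambda},\qquad S_X(C)=B(C)-B(X)+\widetilde W(C)\quad(C\le X).$$

**Lemma 5.2.** For a constant $\Delta=\Delta(\varepsilon)$, the sensitivity of $T(C)$ is at most $\Delta$, and that of $S_X(C)$ is at most $\Delta X\Lambda/\ell$.

Put $\varepsilon_1=\varepsilon'/4$, $\alpha=\min(1,\varepsilon_1/\Delta)$ and $\kappa=(32K)^{-1/2}$.

**Algorithm 2: Private selection of the bound**

*Subroutine* $\mathrm{Search}(\beta)$. Let $a(C)=\beta+(64/\varepsilon_1)\log C$. Draw independent $\eta\sim\mathrm{Lap}(2/\varepsilon_1)$ and $\eta_C\sim\mathrm{Lap}(4/\varepsilon_1)$. Return the smallest $C\in\mathcal C$ with $Q(C)+\eta_C\le a(C)+\eta$, or $C_m$ if there is none.

1. Let $X=\mathrm{Search}(\kappa\rho\ell)$ and $Y=\mathrm{Search}(\rho)$.
2. If $T(Y)+\mathrm{Lap}(1/\alpha)\le\ell/2$, return $Y$.
3. Otherwise, let $s=2\Delta X\Lambda/(\ell\varepsilon_1)$, $\pi(X)=1$, and $\pi(C)=\Lambda^{-3}$ for $C<X$. Return $U\in\mathcal C\cap[1,X]$, drawn with probability proportional to $\pi(U)e^{-S_X(U)/s}$.

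**Theorem 5.3.** Algorithm 2 is $(\varepsilon',0)$-DP. On every dataset, with no restriction on the sizes $m_i$,
$$\mathbb EL(\hat C)\lesssim\rho\,\mathrm{OPT}+C^*\log C^*\qquad\text{and}\qquad\mathbb EL(\hat C)\lesssim(\rho+\log C_m)\,\mathrm{OPT}.$$

The two lemmas and the theorem are proved in Appendix C. Each $p_j$ can be computed by convolving hypergeometric laws, so the algorithm uses $\mathrm{poly}(n,\|\bar N\|_1,\Lambda)$ operations on real numbers.

**Corollary 5.4.** Let $\varepsilon'<3\varepsilon/8$, $0\le\delta'\le\delta$ and $\sqrt\Lambda\le C_m\le1/\delta$. The best factor $A$ for which an $(\varepsilon',\delta')$-DP selector achieves $\mathbb EL(\hat C)\le A\cdot\mathrm{OPT}$ on all datasets is $\Theta(\rho+\log C_m)$.

*Proof.* By Theorems 4.2 and 5.3, it remains to show $A\gtrsim\log C_m$. Let $D$ have $\lceil2t_{C_m}\rceil$ singletons of one item. Obtain $D'$ by inserting $k=\lfloor\log C_m/(2\varepsilon')\rfloor$ users with $C_m$ copies of that item. The item is always safe, so $\mathrm{OPT}\lesssim1$ on $D$ and $\mathrm{OPT}\lesssim C_m$ on $D'$.

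By Lemma 3.2(a), $L(C)\gtrsim C$ on $D$, and $L(C)\gtrsim kC_m$ on $D'$ for $C\le C_m/2$. If $\Pr_{D'}[\hat C\le C_m/2]\ge1/2$, then $A\gtrsim k$. Otherwise (2) gives $\Pr_D[\hat C>C_m/2]\gtrsim C_m^{-1/2}$, and $A\gtrsim\sqrt{C_m}$. ∎

**Comparison with Liu et al. (2023).** A better analysis of their rule could not give Theorem 5.3. Their score is $2B+\sum_j\mathbb E\min(h_j,t)$, or its variant with $\mu_j$ in place of $h_j$. Take $C_m=2$ and one item, with $\lceil2t_2\rceil$ singletons and $\lfloor t_1/4\rfloor$ users of size two. The score is at most $3t_1/2$ at $C=1$ and equals $t_2\ge2t_1$ at $C=2$. Their rule thus picks $C=1$ with probability at least $1/2$, although $L(1)\gtrsim\Lambda$ and $L(2)\lesssim1$.

## 6 Moving budget to the release

The lower bounds place items very close to the threshold of Algorithm 1. Raising the release budget opens a gap between the new threshold and the old one. Within this gap, a proxy for the error can fall gradually and so have low sensitivity.

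**Theorem 6.1.** Suppose that $m_i\le C_m$ for all $i$, as in (1). Let $L^+$ be the error of Algorithm 1 run with $\varepsilon^+=\varepsilon+\varepsilon'/2$, and let $\mathrm{OPT}$ still refer to $\varepsilon$. There is an $(\varepsilon'/2,0)$-DP selector with
$$\mathbb EL^+(\hat C)\le(1+o(1))\,\mathrm{OPT}+O(C_m\log C_m).$$

The proof is in Appendix D. By composition, selection and release together are $(\varepsilon+\varepsilon',\delta)$-DP under insertion or deletion. The benchmark, the total budget and the order of the additive term are those of (1).

## 7 Conclusion

For small selection budgets, the logarithmic factor for unbounded domains can be reduced to $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$ and no further. This limit applies to selecting $C$ for Algorithm 1 at its given release budget, and Theorem 6.1 shows that this qualification is needed. Our bounds are asymptotic in $\delta$, and we have not optimized constants or run experiments. The optimal order for $\varepsilon'\ge3\varepsilon/8$ remains open.

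## A The error of the release

### A.1 Probabilistic facts

The distribution function $F$ of $\mathrm{Lap}(1)$ satisfies $\frac12\min(1,e^x)\le F(x)\le\frac12e^x$, and $\log F$ is 1-Lipschitz. Note that $p_j=\mathbb EF(\tau-h_j/\lambda)$.

The number of copies of $j$ kept by user $i$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(N_{ij},q_i)$ (Hoeffding, 1963, Theorem 4). Put $v_j=\sum_iN_{ij}q_i(1-q_i)$. Then $v_j\le\mu_j$ and $\sum_jv_j=C\,Q(C)$. Applying $e^x\le1+x+x^2e^{|x|}$ to each centered Bernoulli variable gives
$$\mathbb Ee^{a(h_j-\mu_j)}\le\exp(a^2e^{|a|}v_j)\qquad(a\in\mathbb R).\tag{3}$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Any such sum has a median between the floor and the ceiling of its mean (Jogdeo and Samuels, 1968). Hence
$$\Pr[h_j\le\mu_j+1]\ge1/2.\tag{4}$$

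Let $\zeta_n$ be a sum of $n$ independent uniform signs. If $z/\sqrt n\to\infty$ and $z=o(n^{2/3})$, then (Feller, 1968, Section VII.6)
$$\Pr[\zeta_n\le-z]=\exp\big(-(1+o(1))z^2/(2n)\big).\tag{5}$$

### A.2 Proof of Lemma 3.2

(a) Suppression costs $\bar N_j$, so $L_j\ge\bar N_jp_j$. The event $Z_j\le-\lambda$ has probability $1/(2e)$ and is independent of $h_j$. On this event $\hat N_j\le(h_j-\lambda)_+$, so the error is at least $\max\{\bar N_j-h_j,\min(\bar N_j,\lambda)\}$. This proves the lower bounds.

A released value satisfies $0<t<y_j\le\bar N_j+Z_j$. Therefore
$$L_j-\bar N_j\le\mathbb E\big[(Z_j)_+\mathbf 1\{Z_j>t-\bar N_j\}\big].$$
For $x\ge0$ we have $\mathbb E[Z_j\mathbf 1\{Z_j>x\}]=\frac12(x+\lambda)e^{-x/\lambda}$. The right side above is thus at most

- $te^{1-\tau}=O(\delta\Lambda)$, if $1\le\bar N_j\le\lambda$;
- $te^{-\tau/2}=o(\lambda)$, if $\lambda<\bar N_j\le t/2$;
- $\lambda=o(t)$, if $\bar N_j>t/2$.

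In each case it is $o(\bar N_j)$.

(b) If $y_j\le t$, the error is $\bar N_j\le|\bar N_j-y_j|+t$. Otherwise it is $|\bar N_j-y_j|$. Also $\mathbb E|\bar N_j-y_j|\le b_j+\lambda$.

(c) Part (a) gives $L\gtrsim B+W$. For the converse, if $\mu_j\le\lambda$, use $L_j\lesssim\bar N_j=b_j+\mu_j$. If $\mu_j>\lambda$, combine (b) with $L_j\le\bar N_jp_j+b_j+\lambda\le\mu_jp_j+2b_j+\lambda$. ∎

## B Proof of Theorem 4.2

Let $m$ be the smallest positive even integer with $(m-1)^2\ge\varepsilon\Lambda/(8\ell)$. Then $m^2=(1+o(1))\varepsilon\Lambda/(8\ell)$ and $\tau_m=\Lambda+O(\ell)$. Put
$$k=\lceil\ell/\varepsilon\rceil,\qquad n_1=\lceil2(\tau_m+\ell)/\varepsilon\rceil.$$
Both datasets contain

- $\lfloor t_m\rfloor$ singletons of item 1;
- $\lceil2t_m\rceil$ singletons of item 3;
- $n_1$ *mixed* users, each with $m/2$ copies of item 2 and $m/2$ copies of item 3.

There are $k$ further users. Each holds $m$ copies of item 2 in $D_0$, and $m$ copies of item 1 in $D_1$.

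**Step 1: on $D_0$, $L(C)\gtrsim m\Lambda$ for all $C\ge m$.** Item 1 has count $\lfloor t_m\rfloor\le t_C$, so it is suppressed with probability at least $1/2$.

**Step 2: on $D_0$, $\mathrm{OPT}\lesssim\Lambda$.** Take $C=m-1$. The bias is $n_1+k\lesssim\Lambda$. Items 1 and 3 are safe, because $t_m-t_{m-1}\ge\tau_m/\varepsilon\ge\ell\lambda$. Each mixed user discards one uniformly random sample, so
$$h_2=(m-1)(n_1/2+k)+\tfrac12\zeta_{n_1}\ge t+2\ell\lambda+\tfrac12\zeta_{n_1}.$$
Using $\mathbb Ee^{-Z_2/(2\lambda)}=4/3$ and $\mathbb Ee^{a\zeta_n}\le e^{na^2/2}$, we get
$$p_2\le\mathbb Ee^{-(y_2-t)/(2\lambda)}\le\tfrac43\exp\Big(-\ell+\frac{n_1}{32\lambda^2}\Big).$$
Since $\lambda^2\ge\Lambda/(8\varepsilon\ell)$, we have $n_1/(32\lambda^2)\le n_1\varepsilon\ell/(4\Lambda)=\ell/2+o(1)$. Thus $tp_2\lesssim m\sqrt\Lambda\lesssim\Lambda$, and Lemma 3.2(b) gives $L(m-1)\lesssim\Lambda$.

**Step 3: on $D_1$, $\mathrm{OPT}\lesssim m$.** At $C=m$ nothing is discarded and all three items are safe.

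**Step 4: on $D_1$, $L(C)\ge m\Lambda^{7/8-o(1)}$ for all $C<m$.** If $C<m/2$, then $B(C)\ge n_1m/2\gtrsim m\Lambda$. Otherwise each mixed user discards $r=m-C\in[1,m/2]$ samples.

Arrange each mixed user's samples in pairs, with one copy of item 2 and one of item 3 in each pair. Call a pair *split* if exactly one of its samples is discarded, and let $J$ be the total number of split pairs. Given the number of discards in every pair, $h_2$ is distributed as $n_1C/2+\zeta_J/2$.

We claim that $\Pr[J\ge n_1]\ge1/2$. If $r$ is odd, every mixed user has a split pair. If $r$ is even, some pair is split after a user's first $r-1$ discards. The user ends with no split pair only if the last discard completes that pair, which has probability $1/(m-r+1)\le2/m$. Otherwise, by parity, the user has at least two split pairs. Markov's inequality now gives $\Pr[J\ge n_1]\ge1-4/m\ge1/2$.

Since $\tau_C\ge\tau_m-\log2$, we have $n_1C/2-t_C\le z/2$ for $z=2\lambda_m(\ell+\varepsilon/2+\log2)$. Item 2 is therefore suppressed if $J\ge n_1$, the first $n_1$ signs sum to at most $-z$, the remaining signs have nonpositive sum, and $Z_2\le0$. Hence $p_2\ge\frac18\Pr[\zeta_{n_1}\le-z]$. Moreover,
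$$\frac{z^2}{2n_1}=(1+o(1))\frac{m^2\ell^2}{\varepsilon\Lambda}=(1+o(1))\frac\ell8.$$
By (5), $p_2\ge\Lambda^{-1/8-o(1)}$. The step follows from $L\ge\bar N_2p_2$ and $\bar N_2\gtrsim m\Lambda$.

**Step 5: privacy.** If $\Pr_{D_0}[\hat C\ge m]\ge1/2$, then on $D_0$ we have $\mathbb EL(\hat C)\gtrsim m\Lambda$ and $\mathrm{OPT}\lesssim\Lambda$. Otherwise (2) gives $\Pr_{D_1}[\hat C<m]\gtrsim\Lambda^{-\theta}$. On $D_1$ we then have $\mathbb EL(\hat C)\ge m\Lambda^{7/8-\theta-o(1)}$ and $\mathrm{OPT}\lesssim m$. Since $m\asymp\rho$ and $7/8-\theta>1/2$, the theorem holds in both cases. ∎

## C Detailed proofs for the selector

### C.1 Proof of Lemma 5.1

Primes denote quantities at $C'$. Each of $\mu_j,\lambda,\tau,t$ is nondecreasing in the bound.

(a) For $m_i>C$,
$$C(1-C/m_i)\le m_i-C\le(m_i-C')_++C'(1-C/m_i).$$
Sum over these users.

(b) We have $W\le2\sum_j\min(\mu_j',t')\le2\tau'W'$.

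(c) Assume $C<C'$. It suffices to bound $p_j/p_j'$ by a constant times the stated exponential. Let
$$u=\frac{\mu_j}\lambda=\varepsilon\sum_i\frac{N_{ij}}{\max(m_i,C)},$$
so that $u'\le u$. By (4),
$$p_j'\ge\tfrac12F(\tau'-u'-\varepsilon)\gtrsim\min(1,e^{\tau-u'}).$$
If $u'\le\tau$, we are done. Otherwise $\mu_j>t$. By (3), $p_j\le\mathbb Ee^{\tau-h_j/\lambda}\le\exp(\tau-u+e^\varepsilon v_j/\lambda^2)$. Since $v_j\le CQ$,
$$p_j/p_j'\lesssim\exp\big(\varepsilon^2e^\varepsilon Q/C-(u-u')\big).\tag{6}$$

Put $K_0=4\varepsilon\max(1,\varepsilon e^\varepsilon)$. If $CQ>\tau/K_0$, then $Q/C\le K_0Q^2/\tau\le2K_0Q^2/\Lambda$, and (6) gives the claim.

Suppose instead that $CQ\le\tau/K_0$. Users with $m_i>C$ have $1-q_i\ge1/(2C)$, so they contribute at most $2Cv_j\le2C^2Q\le t/2$ to $\mu_j$. The other users therefore hold at least $t/2$ copies of $j$, and
$$u-u'\ge\frac{\varepsilon t}2\Big(\frac1C-\frac1{C+1}\Big)\ge\frac\tau{4C}\ge\frac{\varepsilon^2e^\varepsilon Q}C.$$
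The exponent in (6) is then nonpositive.

(d) We have $B'\le B$, $\mu_j'\le2\mu_j$, $\lambda'\le2\lambda$ and $\tau'\le\tau+1$. Put $x=h_j/\lambda$. Since $h_j'$ stochastically dominates $h_j$,
$$p_j'\le\mathbb EF(\tau+1-x+x/\Lambda).$$
The integrand is at most $e^7F(\tau-x)$ when $x\le6\Lambda$, and at most $\delta$ otherwise. So $p_j'\le e^7p_j+\delta$. Since $\delta\min(\mu_j,t)\le\min(\mu_j,\lambda)$, we get $W'\lesssim W$. Apply Lemma 3.2(c). ∎

### C.2 Proof of Lemma 5.2

A replacement is a deletion followed by an insertion, so it suffices to consider inserting one user. Let $x_j$ be the expected number of copies of $j$ that this user keeps. Then $\sum_jx_j\le C$. For a previously absent item, take the old values to be $\mu_j=0$ and $p_j=F(\tau)$.

The insertion raises $\mu_j$ by $x_j$. By the Lipschitz property of $\log F$ and Jensen's inequality, it multiplies $p_j$ by a factor in $[e^{-x_j/\lambda},1]$. The new value of $W$ therefore lies between $\max(e^{-\varepsilon}W,\,W-\tau C)$ and $W+2C$. So $T$ changes by $O(1)$.

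As a function of $\log p$, the map $\psi$ is $(4/\ell)$-Lipschitz. Hence $\widetilde W$ changes by at most $\sum_j(2+4\tau/\ell)x_j\lesssim C\Lambda/\ell$. Finally, $B(C)-B(X)=\sum_i(\min(m_i,X)-C)_+$ changes by at most $X$. ∎

### C.3 The search subroutine

**Lemma C.1.** Let $V=\mathrm{Search}(\beta)$ with $\rho\le\beta\le\kappa\rho\ell$. There is a function $\Xi\ge0$ of the search noise, with $\mathbb E\Xi\le1/\Lambda$, such that simultaneously for all $C'\in\mathcal C$:

(i) $B(V)\lesssim B(C')+C'(\beta+\log C'+\Xi)$.

(ii) If $V\le C'$, then $W(V)\lesssim(\Lambda^{1/8}+\Lambda\Xi)\,W(C')$.

(iii) If $V>C'$, then $\beta V\lesssim B(C')+\Xi$.

*Proof.* Let $\xi_C=|\eta_C-\eta|$. Call $C$ *bad* if $\xi_C>a(C)/2$, and put $\Xi=\sum_{C\text{ bad}}C\xi_C$. If any point is bad, then $\Xi\ge1$. Since $\Pr[\xi_C>z]\le2e^{-\varepsilon_1z/8}$,
$$\mathbb E\Xi\lesssim\sum_{C\ge1}C\,a(C)\,e^{-\varepsilon_1\beta/16}C^{-4}\lesssim\beta e^{-\varepsilon_1\beta/16}=o(1/\Lambda).$$

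Part (i) is trivial if $V\ge C'$, and (ii) is trivial if $V=C'$. If $V<C'$, the stopping condition held at $V$, so $Q(V)\le\frac32a(V)+\Xi$. Lemma 5.1(a) gives (i).

For (ii), use Lemma 5.1(b) if $V$ is bad. Otherwise $Q(V)\le\frac32a(V)$, and we use Lemma 5.1(c). If $V>\Lambda$, then $Q(V)/V=O(1)$. If $V\le\Lambda$, then $Q(V)\le2\beta$, so $KQ(V)^2/\Lambda\le4K\kappa^2\ell=\ell/8$.

For (iii), let $V^-$ be the grid point before $V$, so that $V^-\ge\max(C',V/2)$. The search did not stop there, so $Q(V^-)\ge\beta/2-\Xi/V^-$. Therefore
$$B(C')\ge B(V^-)\ge V^-Q(V^-)\ge\beta V/4-\Xi.\qquad∎$$

### C.4 Proof of Theorem 5.3

**Privacy.** Each search is AboveThreshold on queries of sensitivity one, which is $\varepsilon_1$-DP with these noise scales (Dwork and Roth, 2014, Theorem 3.23). By Lemma 5.2, step 2 is an $\varepsilon_1$-DP Laplace mechanism given $Y$. Likewise, step 3 is an $\varepsilon_1$-DP exponential mechanism given $X$ (McSherry and Talwar, 2007). Composition gives $\varepsilon'$.

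**Reduction.** Let $C^\circ$ be the first grid point at or above $C^*$. Then $C^\circ\le2C^*$. By Lemmas 5.1(d) and 3.2(c),
$$B(C^\circ)+W(C^\circ)\asymp L(C^\circ)\lesssim\mathrm{OPT}.$$
If $\|\bar N\|_1\le\lambda_{C^\circ}$, Lemma 3.2(a) gives $L(C)\lesssim\|\bar N\|_1\lesssim L(C^\circ)$ for every $C$, and we are done. Otherwise the same lemma gives $1\le C^\circ\lesssim\mathrm{OPT}$.

Condition on the noise of both searches. Let $\Xi$ be the sum of their two variables from Lemma C.1, and put
$$H=(1+\Lambda\Xi)\,\mathrm{OPT},\qquad G=\rho H+C^\circ\log C^\circ.$$
We have $\mathbb EH\le3\,\mathrm{OPT}$. Also, $C^\circ\log C^\circ$ is both $O(C^*\log C^*+\mathrm{OPT})$ and $O(\mathrm{OPT}\log C_m)$. Both claims follow if the conditional expected error is $O(G)$. That error is $P\,L(Y)+(1-P)\,\mathbb EL(U)$, where $P$ is the probability of returning $Y$ in step 2.

**The test.** Put $z=W(Y)/Y$. We have $P\le e^{-\alpha(T(Y)-\ell/2)}$, so
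$$zP\le\Lambda^{\alpha/2}z^{1-\alpha}e^{-\alpha z/\Lambda}\lesssim\Lambda^{1-\alpha/2}\lesssim\rho^2.$$
If $z\le\Lambda^{1/4}$, then $T(Y)\le\ell/4+1$, and $1-P\lesssim\Lambda^{-\alpha/4}\lesssim1/\ell$. If $z>\Lambda^{1/4}$, then $Y<\Lambda^{-1/4}W(Y)$. Consequently,
$$P\,W(Y)\lesssim\rho^2Y,\qquad(1-P)\,Y\lesssim Y/\ell+\Lambda^{-1/4}W(Y).\tag{7}$$

**The contribution of $Y$.** Lemma C.1(i), with $C'=C^\circ$, gives $B(Y)\lesssim G$. Parts (ii) and (iii) give
$$W(Y)\lesssim\Lambda^{1/8}H\quad\text{if }Y\le C^\circ,\qquad\quad\rho Y\lesssim H\quad\text{if }Y>C^\circ.\tag{8}$$
Together with (7), this shows $P\,L(Y)\lesssim G$ in both cases.

**The contribution of $U$.** Write $S=S_X$. Then $L(U)\lesssim B(U)+\widetilde W(U)=B(X)+S(U)$.

Suppose first that $X>C^\circ$. The total mass of $\pi$ is at most two, so $\Pr[S(U)>S(C^\circ)+x]\le2\Lambda^3e^{-x/s}$. Integrating gives $\mathbb ES(U)\le S(C^\circ)+O(s\ell)$. Therefore
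$$\mathbb EL(U)\lesssim B(C^\circ)+\Lambda^{1/4}W(C^\circ)+X\Lambda\lesssim G.$$
The last step uses $\Lambda=\rho^2\ell$ and the bound $\rho\ell X\lesssim H$ from Lemma C.1(iii).

Suppose now that $X\le C^\circ$. For $C<X$ we have $\Pr[U=C]\le\Lambda^{-3}e^{-(S(C)-S(X))/s}$. Since $xe^{-x/s}\le s$,
$$\mathbb ES(U)\le S(X)+|\mathcal C|\Lambda^{-3}s\le S(X)+O(X).$$
By Lemma C.1(ii),
$$\mathbb EL(U)\lesssim B(X)+\Lambda^{1/4}W(X)+X\lesssim B(X)+\Lambda^{3/8}H\lesssim B(X)+G.$$
Apply Lemma C.1(i) to $X$ with $C'=\min(Y,C^\circ)$. Since $B(C')\lesssim G$, this gives $B(X)\lesssim G+\rho\ell Y$.

It remains to check that $(1-P)\,\ell Y\lesssim H$. If $Y>C^\circ$, this follows from (8) and $\ell\le\rho$. If $Y\le C^\circ$, then (7) and (8) give
$$(1-P)\,\ell Y\lesssim C^\circ+\ell\Lambda^{-1/8}H\lesssim H.$$
Thus $(1-P)\,\mathbb EL(U)\lesssim G$. ∎

## D Proof of Theorem 6.1

A superscript $+$ denotes a quantity computed with $\varepsilon^+$. Put $\gamma=(1-\varepsilon/\varepsilon^+)/4\in(0,1/4)$. Since $t^+/t\to1-4\gamma$ uniformly in $C$, we may assume $t^+\le(1-3\gamma)t$.

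Let $r_j=\mathbb E|\bar N_j-y_j^+|$, the error without suppression. Jensen's inequality and the symmetry of the noise give $r_j\ge\max(b_j,\lambda^+)$. Define
$$g_j=\max\Big\{\min(r_j,\bar N_j),\ \ \bar N_j-\gamma^{-1}\big(\mu_j-(1-2\gamma)t\big)_+\Big\},\qquad g(C)=\sum_jg_j.$$
We always have $\min(r_j,\bar N_j)\le g_j\le\bar N_j$. If $\mu_j\le(1-2\gamma)t$, then $g_j=\bar N_j$. If $\mu_j\ge(1-\gamma)t$, the second entry of the maximum is at most $b_j$, so $g_j\le r_j$.

**Selection.** Inserting user $i$ raises $\bar N_j$ and $\mu_j$ by at most $N_{ij}$, and changes $r_j$ by at most $N_{ij}$. Absent items have $g_j=0$. So $g(C)$ has sensitivity at most $2C_m/\gamma$ under replacement. The exponential mechanism on $[C_m]$, with budget $\varepsilon'/2$, gives
$$\mathbb Eg(\hat C)\le g(C^*)+O(C_m\log C_m).$$
It suffices to prove $L_j^+\le(1+o(1))g_j$ and $g_j\le(1+o(1))L_j$ for every $C$.

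Since $v_j\le\mu_j$ and $t\gtrsim\Lambda$, Chernoff's method applied to (3), together with the Laplace tail, gives
$$\mu_j\ge(1-2\gamma)t\ \Rightarrow\ p_j^+=e^{-\Omega(\Lambda)},\qquad\quad\mu_j\le(1-\gamma)t\ \Rightarrow\ 1-p_j=e^{-\Omega(\Lambda)}.\tag{9}$$
In both cases the mean is at least $\gamma t$ away from the relevant threshold.

**First inequality.** Lemma 3.2(a), applied with $\varepsilon^+$, gives $L_j^+\le(1+o(1))\bar N_j$. This settles the case $\mu_j\le(1-2\gamma)t$. Otherwise, Lemma 3.2(b) and (9) also give $L_j^+\le r_j+o(\lambda^+)$. Hence $L_j^+\le(1+o(1))\min(r_j,\bar N_j)\le(1+o(1))g_j$.

**Second inequality.** If $\mu_j\le(1-\gamma)t$, then $L_j\ge\bar N_jp_j\ge(1-o(1))g_j$ by (9).

Otherwise $t\le2\bar N_j$, so on suppression $|\bar N_j-y_j|\le\bar N_j+(-y_j)_+$. By (3), $\Pr[h_j<t/2]=e^{-\Omega(\Lambda)}$, and hence
$$\mathbb E(-y_j)_+=\tfrac\lambda2\,\mathbb Ee^{-h_j/\lambda}=o(\lambda).$$
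For fixed $b$, the quantity $\mathbb E|b-Z|$ increases with the scale of the Laplace variable $Z$. Since $r_j\ge\lambda^+\gtrsim\lambda$, we conclude that
$$L_j\ge\mathbb E|\bar N_j-y_j|-o(\lambda)\ge r_j-o(\lambda)\ge(1-o(1))r_j\ge(1-o(1))g_j.\qquad∎$$
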